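# Sequential Experimental Design Without the Solver: A Square-Root Law for Directional Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In predict-then-optimize, labels are collected to support decisions in a downstream linear optimization problem. Wan et al. (2026) proposed selecting experiments from the directions of predicted cost vectors, without solving that problem. We determine how many labels can be lost by ignoring the downstream problem. The benchmark is the best adaptive design with full knowledge of the feasible region, and the orientation of the region is random.

***Methodology/results:*** For $d$-dimensional costs and normalized regret $\epsilon$, knowing the region saves at most a factor $O(d/\sqrt\epsilon)$ in labels. This holds for every convex region and every statistical model. The bound is attained, and the exponent $1/2$ is attained for every polytope. For finite, well-specified classes, we give a directional algorithm that never sees the region. Up to a constant factor in accuracy, its label count is within $O\big((1+1/\sqrt{\epsilon k})\log(|\mathcal H|/\delta)\big)$ of the benchmark, where $k$ is the stable dimension of the region and $\delta$ is the failure probability.

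***Managerial implications:*** For generically oriented constraints, consulting the solver during data collection pays mainly when the decision problem is small or the required accuracy is very high. When $k\gg1/\epsilon$, the directional algorithm is optimal up to the logarithm for all but an exponentially small fraction of orientations.

## 1. Introduction

A label is valuable when it can change a decision. This suggests choosing each experiment by solving the downstream problem under many plausible predictions, as in the margin-based method of Liu et al. (2023). Doing so can be expensive, and it requires the constraints to be known before any data are collected.

Wan et al. (2026) suggested a cheaper rule. A linear optimization problem depends only on the direction of its cost vector, so they sample where normalized predictions disagree. They prove a stopping time of order $\epsilon^{-2}$, which matches supervised learning, and they exhibit distributions on which a squared-loss design fails. These results compare directional sampling with designs that ignore decisions. The opposite comparison remains open:

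***How many more labels does a design need if it uses only directions, compared with the best design that knows the downstream problem?***

We answer this question for randomly oriented feasible regions. Our contributions are as follows.

- **A square-root law.** Any design that knows the region can be converted into one that does not, with nearly the same regret and $O(d/\sqrt{\epsilon k})$ times as many labels (Theorem 3). No hypothesis class, margin condition or noise model is assumed.
- **Sharpness.** For every polytope, the worst-case loss grows exactly like $\epsilon^{-1/2}$. When the edges have comparable lengths, we also determine its dependence on the polytope (Theorem 4).
- **A solver-free algorithm.** For finite classes, a linear program built from directional disagreements gives a design that competes with the best informed design for all regions simultaneously (Theorem 1).
- **Near-optimality for large problems.** When $k\gg1/\epsilon$, the comparison holds for individual regions, outside a set of orientations of measure $e^{-\Omega(\epsilon k)}$ (Theorem 2).

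Section 2 presents the algorithm. Section 3 states the square-root law and its converse. Section 4 discusses the assumptions, and Section 5 concludes. All proofs are in the appendix.

### 1.1. Informed and Region-Blind Designs

Throughout, $d\ge2$ and $\epsilon\in(0,1]$. Norms are Euclidean, and $C$ denotes an absolute constant that may change between occurrences. We write $\bar c=c/\|c\|$, with $\bar 0=e_1$.

Let $\mathcal X$ be a finite set of experiments, with a known distribution $\mu$. An *environment* specifies the law of the label $c\in\mathbb R^d$ at each $x\in\mathcal X$. Each experiment returns a fresh label. We write $f(x)=\mathbb E[c\mid x]$ and scale costs so that $\sum_x\mu(x)\|f(x)\|\le1$.

A *region* is a compact convex set $S\subset\mathbb R^d$ with more than one point. Define
$$\varphi_S(c)=-\min_{w\in S}c^\top w,\qquad r_S(c,w)=c^\top w+\varphi_S(c),$$
and let $w_S^*(c)$ be a measurable choice of minimizer. The regret of a policy $\pi:\mathcal X\to S$ is
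$$\mathrm{Reg}_S(\pi)=\sum_x\mu(x)\,r_S(f(x),\pi(x)).$$
This is the SPO risk of $\pi$ (Elmachtoub and Grigas 2022) minus the Bayes risk.

We rescale every region so that $\mathbb E\varphi_S(\xi)=1$ for a uniform unit vector $\xi$. Regret is then measured as a fraction of the regret of an uninformed decision against a random unit cost. In these units, let $\Delta$ be the diameter of $S$, and put
$$k=d/\Delta^2,\qquad b=k^{-1/2}.$$
We call $k$ the *stable dimension*. Up to constants, it is the squared ratio of Gaussian width to diameter. Comparing $S$ with a longest segment inside it gives $2\le\Delta\le\sqrt{2\pi d}$, so $1/(2\pi)\le k\le d/4$.

The actual feasible region is $US$, where $U$ is a Haar-distributed orthogonal matrix. A *design* chooses experiments sequentially, possibly at random, stops after $T$ labels, and returns a policy with values in $US$.

- An **informed** design knows $S$ and $U$ from the start and has unlimited computing power.
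- A **region-blind** design learns $U$ only after it stops.

An *instance* consists of $\mathcal X$, $\mu$ and an arbitrary family of environments. Let $N_S(\epsilon)$ be the infimum of those $N$ for which some informed design has $\mathbb ET\le N$ and expected regret at most $\epsilon$ in every environment of the family. Expectations include $U$. Define $N_\circ(\epsilon)$ in the same way for region-blind designs. Proposition 1 shows that $N_\circ$ does not depend on $S$.

### 1.2. Application Examples: Classification and Job Assignment

In cost-sensitive classification with $d$ classes, $S$ is a regular simplex and $k\asymp\log d$.

When $n$ jobs are matched to $n$ agents, $d=n^2$. Before rescaling, the assignment polytope has diameter $\sqrt{2n}$. Its Gaussian width has order $n\sqrt{\log n}$, by greedy assignment from below and row maxima from above. Hence $k\asymp n\log n$. Our algorithm therefore loses only a logarithmic factor once $n\log n\gtrsim1/\epsilon$.

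### 1.3. Related Work

*Decision-focused learning.* The closest work is Wan et al. (2026), from which we take the setting and the directional disagreement score. Their algorithm still evaluates the SPO loss to eliminate hypotheses. Liu et al. (2023) obtain label savings under margin conditions by using the feasible region. Tang and Khalil (2024) and Wan and Liu (2026) use the geometry of linear optimization to make training cheaper. Ziliaskopoulos et al. (2026) show that population regret is locally quadratic, with curvature carried by the walls of the normal fan. The proof of Theorem 4 uses a similar reduction to single wall crossings. To our knowledge, no earlier work bounds the label cost of not knowing the region.

*Sequential experimental design.* Price and Zhou (2023) compete with the optimal active learner for a known binary classification task. Like them and Foster et al. (2023), we analyze a competing design by running it on labels from a reference model. Our weight update is the tempered posterior studied by Zhang (2006). For Hölder classification with smoothness at most one and margin exponent one, the passive and active rates of Audibert and Tsybakov (2007) and Minsker (2012) differ by a factor $\epsilon^{-1/2}$ in labels, up to logarithms. Theorem 3 shows that this exponent limits the value of knowing the region in every model.

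*Averages of random rotations.* The conversion in Theorem 3 is related to the probing reduction of Langford and Zadrozny (2005), which estimates probabilities by combining classifiers. It is classical that Minkowski averages of random rotations approach a ball (Bourgain et al. 1988, Milman and Schechtman 1997). Applying those uniform estimates directly would cost order $\epsilon^{-2}$ rotations. We prove a local estimate that needs only order $\epsilon^{-1/2}$. For a segment, it corresponds to the error decay known from one-bit sensing (Jacques et al. 2013).

## 2. Algorithm and Performance Guarantees

### 2.1. Algorithm Motivation

The rotation average of a convex body is a ball. In terms of regret, this classical observation reads as follows.

**Fact 1.** For every region $S$, every $c\in\mathbb R^d$ and every unit vector $u$,
$$\mathbb E\,r_{US}\big(c,w^*_{US}(u)\big)=\|c\|-c^\top u=\tfrac12\|c\|\,\|\bar c-u\|^2 .$$

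For a predictor $\hat f$ with unit values, define the *directional risk*
$$R_{\rm dir}(\hat f)=\tfrac12\sum_x\mu(x)\|f(x)\|\,\big\|\overline{f(x)}-\hat f(x)\big\|^2 .$$
A *directional design* is a region-blind design that outputs such a predictor and then uses the policy $w^*_{US}\circ\hat f$. By Fact 1, its expected regret is $\mathbb ER_{\rm dir}(\hat f)$ for every $S$. The converse also holds.

**Proposition 1.** For every region-blind design, there is a directional design that runs the same experiments and has the same expected regret in every environment.

Directional risk is therefore the exact objective of any design that does not see the region.

### 2.2. Sequential Design by a Directional Linear Program

The following assumption is used only in Section 2.

**Assumption 1.** The mean $f$ belongs to a known finite class $\mathcal H$, each member of which satisfies $\sum_x\mu(x)\|h(x)\|\le1$. For a known $\sigma>0$ and all $x$ and $y$,
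$$\mathbb E\big[e^{y^\top(c-f(x))}\mid x\big]\le e^{\sigma^2\|y\|^2/2}.$$

In this section, $N_S$ refers to the instance with means in $\mathcal H$ and noise exactly $N(0,\sigma^2I)$. The benchmark thus knows the noise law, while our algorithm does not.

Define the directional disagreement and the statistical separation of two hypotheses by
$$p_x(h,h')=\big\|\overline{h(x)}-\overline{h'(x)}\big\|,\qquad \rho_x(h,h')=1-e^{-\|h(x)-h'(x)\|^2/(8\sigma^2)}.$$
For a distribution $\nu$ on $\mathcal H$ and an allocation $n:\mathcal X\to[0,\infty)$, let
$$I(h)=\sum_xn(x)\sum_{g\in\mathcal H}\nu(g)\rho_x(h,g).$$
The program $\mathrm{LP}(\nu)$ is
$$
\begin{aligned}
\min_{n,\,q\,\ge\,0}\quad&\sum_xn(x)\\
\text{s.t.}\quad&\sum_x\mu(x)\|h(x)\|\,q(h,x)\le\epsilon/2&&\forall h,\\
&q(h,x)+q(h',x)\ge p_x(h,h')^2\,\big(1-I(h)-I(h')\big)&&\forall h,h',x.
\end{aligned}
$$
Here $q(h,x)$ is the squared directional error tolerated at $x$ if $h$ is true. Each disagreement must either fit within these tolerances or be resolved by experiments. The program has size polynomial in $|\mathcal X|$ and $|\mathcal H|$, and $S$ does not appear in it.

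If $p_x(h,h')>0$, then $\rho_x(h,g)+\rho_x(h',g)>0$ for every $g$. Hence a sufficiently large constant allocation, with $q=0$, is feasible for all $\nu$.

**Algorithm 1 (Directional LP Design).**

1. Set $\Gamma=4(1+\log(|\mathcal H|/\delta))$, and let $\nu_1$ be uniform on $\mathcal H$.
2. For $t=1,2,\dots$:
   - Solve $\mathrm{LP}(\nu_t)$. Denote the solution by $n_t,q_t,I_t$ and its value by $L_t$.
   - Set $\omega_t=\min\{1/L_t,\ \Gamma-\sum_{s<t}\omega_s\}$, with $1/0=\infty$. If $\sum_{s\le t}\omega_s=\Gamma$, go to Step 3.
   - Draw $x_t$ from $n_t/L_t$ and observe $c_t$.
   - Set $\nu_{t+1}(h)\propto\nu_t(h)\exp(-\|c_t-h(x_t)\|^2/(4\sigma^2))$.
3. Let $V=\{h:\sum_t\omega_tI_t(h)\le\Gamma/4\}$, or $V=\mathcal H$ if this set is empty.
4. For each $x$, choose $h_x\in V$ minimizing $\sum_t\omega_tq_t(h,x)$. Return $\hat f(x)=\overline{h_x(x)}$.

### 2.3. Preliminaries for Theoretical Guarantees

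An informed design saves labels by ignoring disagreements that are harmless for its region. The next lemma limits how often a disagreement can be harmless. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

**Lemma 1 (Fluctuations of regret).** Let $s>0$, and let $u,v$ be unit vectors with $\|u-v\|\le s$. Put $G=r_{US}(v,w_{US}^*(u))$, and let $G_M$ be the average of $M$ independent copies of $G$. Then:

(a) $\|G-\mathbb EG\|_{\psi_2}\le Cbs$.

(b) $\mathbb EG^2\le Cs^3(b+s)$.

(c) For $\gamma\in(0,1]$, $\ \mathbb P(|G_M-\mathbb EG|>\gamma s^2)\le2\exp(-\gamma^2Ms/(Cb))$.

At distance $s$, the mean of $G$ is $s^2/2$. Part (b) says that this mean cannot be concentrated on a set of orientations of measure much smaller than $s/(b+s)$. Taking $s\asymp\sqrt\epsilon$ produces the square root in our results.

For any decision $w\in US$,
$$r_{US}(u,w)+r_{US}(v,w)\ge J(u,v):=\varphi_{US}(u)+\varphi_{US}(v)-\varphi_{US}(u+v)\ge0.\tag{1}$$

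**Definition 1.** For $\kappa\ge1$, a law $\lambda$ of $U$ is *$\kappa$-diffuse* if
$$\mathbb E[J(u,v)\mathbf 1_{B^c}]\ge\|u-v\|^2/16$$
for all unit $u,v$ with $\|u-v\|^2\ge\epsilon/4$ and every event $B$ with $\mathbb P(B)\le1/\kappa$. The event may depend on additional randomness.

**Lemma 2 (Informed designs yield feasible allocations).** Let $U$ have a $\kappa$-diffuse law. Suppose an informed design has $\mathbb ET\le N$ and expected regret at most $\epsilon/120$ under every $h\in\mathcal H$ with Gaussian noise. Then $\mathrm{LP}(\nu)$ has value at most $600\kappa N$ for every $\nu$.

### 2.4. Risk Bound and Stopping Time

**Theorem 1 (Competitive guarantee).** Under Assumption 1, Algorithm 1 has the following properties for any $\delta\in(0,1/2]$.

1. With probability at least $1-\delta$, $R_{\rm dir}(\hat f)\le\epsilon$.
2. On every run, and simultaneously for every region $S$,
$$T\le C\Big(1+\frac1{\sqrt{\epsilon k}}\Big)\log\frac{|\mathcal H|}{\delta}\cdot N_S(\epsilon/120).$$

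For large $k$, we can replace the average over orientations with a statement about individual regions.

**Theorem 2 (Individual regions).** In the setting of Theorem 1, fix $S$ and let $\delta_S=Ce^{-\epsilon k/C}$, for a sufficiently large absolute constant $C$.

1. With probability at least $1-\delta-\delta_S$ over the run and $U$, $\mathrm{Reg}_{US}(w^*_{US}\circ\hat f)\le2\epsilon$.
2. Let $\mathcal U$ be a set of orientations of Haar measure at least $\delta_S$. Suppose an informed design has $\mathbb ET\le N$ and expected regret at most $\epsilon/120$ for each fixed $U\in\mathcal U$ and each $h\in\mathcal H$ with Gaussian noise. Then Algorithm 1 never uses more than $CN\log(|\mathcal H|/\delta)$ labels.

## 3. Comparison with Informed Sequential Design

We now drop Assumption 1.

### 3.1. The Square-Root Law

**Theorem 3 (Square-root law).** Let $A$ be any informed design for a region $S$. For $\eta\in(0,1]$, set
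$$M=\Big\lceil C\eta^{-5}\frac{d}{\sqrt{\epsilon k}}\Big\rceil .$$
There is a directional design $B$ such that, in every environment,
$$\mathbb ET_B=M\,\mathbb ET_A,\qquad \mathbb ER_{\rm dir}(\hat f_B)\le(1+\eta)\,\mathbb E\,\mathrm{Reg}_{US}(\pi_A)+\epsilon .$$

The comparison holds environment by environment, so it transfers minimax, Bayesian and instance-dependent guarantees. It also applies when $A$ uses a misspecified model. By Fact 1, the predictor returned by $B$ has the same guarantee for every other shape of region.

The design $B$ runs $A$ on $M$ simulated orientations $U_1,\dots,U_M$ and averages the resulting decisions. This average is a good decision for the region $K=\frac1M\sum_jU_jS$. The next lemma shows that good decisions for $K$ reveal the direction of the cost.

**Lemma 3 (Local roundness).** Let $M$ be as in Theorem 3, and fix a unit vector $u$. There is a random variable $\Xi\ge0$, depending only on $U_1,\dots,U_M$, such that $\mathbb E\Xi\le\epsilon$ and
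$$\tfrac12\|u-v\|^2\le(1+\eta)\,r_K(u,w)+\Xi$$
for every unit vector $v$ and every minimizer $w$ of $v^\top w$ over $K$.

Theorem 3 concerns label counts. Unlike Algorithm 1, the design $B$ inherits the computations that $A$ performs on the simulated regions.

### 3.2. Sharpness for Polytopes

Fix an accuracy slack $Q>1$. Define the *price of region-blindness* $\Pi_S(\epsilon)$ as the smallest number such that
$$N_\circ(Q\epsilon)\le\Pi_S(\epsilon)\,N_S(\epsilon)\quad\text{on every instance.}$$
Apply Theorem 3 with $\eta=\min\{1,(Q-1)/2\}$ and additive error $\eta\epsilon$. For a constant $C_Q$ depending only on $Q$, we get
$$\Pi_S(\epsilon)\le C_Q\,\Delta\sqrt{d/\epsilon}\le C_Q\sqrt{2\pi}\;d/\sqrt\epsilon .$$

**Theorem 4 (Price for polytopes).** Let $S$ be a polytope whose edge lengths, after rescaling, lie in $[\ell_-,\ell_+]$ with $\ell_->0$. For all $\epsilon$ below a threshold depending on $S$ and $Q$,
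$$C_Q^{-1}\,\ell_-\sqrt{d/\epsilon}\ \le\ \Pi_S(\epsilon)\ \le\ C_Q\,\ell_+\sqrt{d/\epsilon}.$$
The lower bound holds on an instance with Gaussian noise and $2^{d-1}$ hypotheses.

For regions with equal edges, this determines the price up to a factor depending only on $Q$.

| Region | Order of $k$ | Order of $\Pi_S(\epsilon)$ as $\epsilon\to0$ |
|---|---|---|
| Segment (one binary decision) | $1$ | $d/\sqrt\epsilon$ |
| Simplex (choose one of $d$ classes) | $\log d$ | $d/\sqrt{\epsilon\log d}$ |
| Cube ($d$ binary decisions) | $d$ | $1/\sqrt\epsilon$ |

The first two rows show that Theorem 3 is sharp. The proof also gives the lower bound for directional designs that succeed with probability $9/10$. Since $\log|\mathcal H|\asymp d$ on the hard instance, the factor $\log|\mathcal H|/\sqrt{\epsilon k}$ in Theorem 1 cannot be improved in general.

## 4. Justification of the Assumptions

### 4.1. Random Orientation

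Some genericity is necessary. If all predictions lie in one normal cone of a fixed polytope, an informed design needs no labels, and no finite ratio is possible.

The randomness can instead be placed in the environment. Call a prior over environments *isotropic* if it is unchanged when all labels are multiplied by a fixed orthogonal matrix.

**Corollary 1 (A fixed region).** Fix $S$ and an isotropic prior. Suppose a design for $S$ has Bayes regret $R$ and uses $N$ labels on average. Then there is a design using $MN$ labels on average whose predictor has Bayes regret at most $(1+\eta)R+\epsilon$ for every fixed region $S'$.

### 4.2. Expected and Fixed Label Budgets

The benchmark may move its label budget between orientations. The square-root law does not depend on this freedom.

**Proposition 2.** The bounds on $\Pi_S$ in Section 3.2 remain valid if both label complexities require $T\le N$ on every run.

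## 5. Conclusion

For a randomly oriented region, knowledge of the downstream problem saves at most a factor of order $d/\sqrt\epsilon$ in labels, and this bound is sharp. For finite classes and regions of large stable dimension, it saves only a logarithmic factor over an explicit directional algorithm. It remains open whether a comparably simple algorithm achieves this under misspecification, where Theorem 3 gives only a simulation.

## Appendix. Proofs

We use concentration on the sphere (Vershynin 2018, Theorem 5.1.4): if $F$ is $L$-Lipschitz and $\xi$ is a uniform unit vector in $\mathbb R^n$, then $\|F(\xi)-\mathbb EF(\xi)\|_{\psi_2}\le CL/\sqrt n$.

Translating $S$ does not change regret, so we assume $0\in S$. Then $\varphi_S$ is nonnegative and $\Delta$-Lipschitz.

### A.1. Proofs of Fact 1 and Proposition 1

**Proof of Fact 1.** The normalization gives $\mathbb E\varphi_{US}(y)=\|y\|$. For all $y$ we have $-y^\top w^*_{US}(u)\le\varphi_{US}(y)$, with equality at $y=u$. Hence $m=-\mathbb Ew^*_{US}(u)$ satisfies $\|m\|\le1$ and $u^\top m=1$. Thus $m=u$, and the identity follows. ∎

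**Proof of Proposition 1.** The collected data are independent of $U$. Put $m(x)=-\mathbb E[\pi(x)\mid\text{data}]$, which does not depend on the environment. As above, $\|m(x)\|\le1$. The conditional expected regret is
$$\sum_x\mu(x)\big(\|f(x)\|-f(x)^\top m(x)\big).$$
Return a random unit vector $\hat f(x)$ with conditional mean $m(x)$, and apply Fact 1. ∎

### A.2. Proof of Lemma 1

Assume $u\ne v$, since otherwise $G=0$. Write $u_\alpha=u\cos\alpha+z\sin\alpha$, where $z\perp u$ is a unit vector and $v=u_t$ for some $t\in(0,\pi]$. Then $t\le\pi s/2$. With $u'_\alpha$ denoting the derivative, define
$$Y_\alpha=\varphi_{US}(u_\alpha),\qquad X_\alpha=-(u_\alpha')^\top w^*_{US}(u_\alpha).$$

For each $\alpha$, the minimizer is almost surely unique, and $(U^\top u_\alpha,U^\top u'_\alpha)$ is a uniform orthonormal pair. So the law of $(X_\alpha,Y_\alpha)$ does not depend on $\alpha$. Given the first vector of the pair, the second is uniform on the orthogonal sphere. Therefore
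$$\mathbb EX_\alpha=0,\qquad\|X_\alpha\|_{\psi_2}\le Cb,\qquad\|Y_\alpha-1\|_{\psi_2}\le Cb.$$

The function $Y$ is Lipschitz, and $Y_\beta\ge-u_\beta^\top w^*_{US}(u_\alpha)$ with equality at $\beta=\alpha$. Hence $Y'=X$ almost everywhere. With $G'=r_{US}(u,w^*_{US}(v))\ge0$, direct calculation gives
$$G=Y_t-Y_0\cos t-X_0\sin t,\qquad G'=Y_0-Y_t\cos t+X_t\sin t.$$

*Part (a).* Apply the triangle inequality to
$$G-\mathbb EG=\int_0^tX_\alpha\,d\alpha-X_0\sin t+(1-\cos t)(Y_0-1).$$

*Parts (b) and (c) when $s\ge b/2$.* Part (a) and $\mathbb EG\le s^2/2$ give $\mathbb EG^2\le Cs^4$. The sub-Gaussian tail bound for $G_M$ has exponent $\gamma^2Ms^2/(Cb^2)\ge\gamma^2Ms/(2Cb)$.

*Parts (b) and (c) when $s<b/2$.* Here $s<\sqrt2$, so $t<\pi/2$, and both $\sin t$ and $\tan(t/2)$ are at most $s$. We first prove
$$\mathbb E\exp\Big(\frac G{4bs}\Big)\le1+\frac{Cs}b.\tag{2}$$

Set $D=X_t-X_0$ and $A=(Y_0+Y_t)\tan(t/2)$. Then $G+G'=(D+A)\sin t$. Consequently $D\ge-A$ and $G\le s(D_++A)$. Thus $X$ can decrease only slightly, and stationarity will force its increases to be rare.

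For real $x,y$,
$$\sinh y-\sinh x\ge e^{(y-x)_+/2}-1-(x-y)_+(\cosh x+\cosh y).$$
For $y\ge x$, this follows from $\sinh y-\sinh x\ge2\sinh((y-x)/2)$. For $y<x$, it follows from the mean value theorem.

Take $x=X_0/b$ and $y=X_t/b$. The left side has mean zero, so by Cauchy–Schwarz,
$$\mathbb Ee^{D_+/(2b)}-1\le b^{-1}\,\mathbb E\big[A\big(\cosh(X_0/b)+\cosh(X_t/b)\big)\big]\le Cs/b.$$
Since $s/b\le1$, convexity gives
$$\mathbb Ee^{A/(2b)}-1\le(s/b)\,\mathbb E\big[e^{(Y_0+Y_t)/2}-1\big]\le Cs/b.$$
Now (2) follows from $e^{(D_++A)/(4b)}\le\frac12\big(e^{D_+/(2b)}+e^{A/(2b)}\big)$.

Let $Z=G/(4bs)$ and $p=Cs/b$, with $C\ge1$ as in (2). Then $\mathbb EZ^2\le2p$, which proves (b). For $|\lambda|\le1$, the power series gives
$$\mathbb Ee^{\lambda Z}\le1+\lambda\mathbb EZ+\lambda^2p\le e^{\lambda\mathbb EZ+\lambda^2p}.$$
By Chernoff's bound, an average of $M$ copies of $Z$ deviates from its mean by more than $y\le2p$ with probability at most $2e^{-My^2/(4p)}$. Taking $y=\gamma s/(4b)$ proves (c). ∎

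### A.3. Proofs of Lemma 2 and Theorems 1 and 2

**Proof of Lemma 2.** Fix $\nu$, and interrupt the informed design after $\tau=\lfloor6\kappa N\rfloor$ labels. Each time it chooses an experiment $x_t$, draw a fresh $g_t\sim\nu$, hidden from the design.

Under $\mathbb P_0$, return a label from $N(g_t(x_t),\sigma^2I)$. Under $\mathbb P_h$, return a label from $N(h(x_t),\sigma^2I)$. In all cases $U$ has the given diffuse law. Let $n^0(x)$ be the expected number of labels at $x$ under $\mathbb P_0$. Let $N^0=\sum_xn^0(x)$, and let $I^0$ be the function $I$ for this allocation.

*Step 1: change of measure.* On the interrupted run,
$$\log\frac{d\mathbb P_h}{d\mathbb P_0}=\sum_{t\le T\wedge\tau}\big(D_tZ_t-D_t^2/2\big),\qquad D_t=\frac{\|h(x_t)-g_t(x_t)\|}\sigma,$$
where each $Z_t$ is conditionally standard normal under $\mathbb P_0$. Let $\mathcal G_h$ be the event that this sum is at least $-1$. Since $\min\{1,D^2\}\le9(1-e^{-D^2/8})$,
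$$\mathbb E_0\sum_t\min\{1,D_t^2\}\le9I^0(h).$$

If $\mathcal G_h$ fails, then some $D_t>1$, or $\sum_{D_t\le1}D_t^2>1$, or $\sum_{D_t\le1}D_tZ_t<-1/2$. Apply Markov's inequality to the first two events and Chebyshev's inequality to the martingale in the third. Together with the definition of $\mathcal G_h$, this gives
$$\mathbb P_0(\mathcal G_h^c)\le54I^0(h),\qquad\mathbb E_0[Y\mathbf 1_{\mathcal G_h}]\le e\,\mathbb E_hY\tag{3}$$
for every nonnegative function $Y$ of the interrupted run.

*Step 2: the case $N^0>2eN$.* By (3), $N^0\le eN+54\tau I^0(h)$. Hence $I^0(h)\ge N^0/(108\tau)$ for every $h$. The allocation $n=54\tau n^0/N^0$ has $I\ge1/2$, so it is feasible with $q=0$. Its value is $54\tau\le324\kappa N$.

*Step 3: the case $N^0\le2eN$.* Let $\pi$ be the output of the uninterrupted design, and set
$$n=108\kappa n^0,\qquad q(h,x)=16e\,\mathbb E_h\,r_{US}\big(\overline{h(x)},\pi(x)\big)+\epsilon/8.$$
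The value is at most $216e\kappa N\le600\kappa N$. The first constraint holds because $16e/120+1/8<1/2$.

The constraint for $h,h',x$ is immediate if $p_x(h,h')^2\le\epsilon/4$ or $I(h)+I(h')\ge1$. Otherwise, let $B=\mathcal G_h^c\cup\mathcal G_{h'}^c\cup\{T>\tau\}$. By (3) and Markov's inequality,
$$\mathbb P_0(B)\le54\big(I^0(h)+I^0(h')\big)+e\,\mathbb P_h(T>\tau)\le\frac1{2\kappa}+\frac e{6\kappa}\le\frac1\kappa.$$
On $B^c$ the design has returned a policy. Diffuseness, (1) and (3) give
$$\frac{p_x(h,h')^2}{16}\le\mathbb E_0\Big[J\big(\overline{h(x)},\overline{h'(x)}\big)\mathbf 1_{B^c}\Big]\le\frac{q(h,x)+q(h',x)}{16}.\qquad∎$$

**Proof of Theorem 1.** *Part 1.* In a round that collects a label, $\omega_t=1/L_t$. The sub-Gaussian condition gives
$$\mathbb E\Big[\exp\Big(\frac{\|c_t-f(x_t)\|^2-\|c_t-g(x_t)\|^2}{4\sigma^2}\Big)\Bigm|x_t\Big]\le1-\rho_{x_t}(f,g).$$
Averaging over $g\sim\nu_t$ and $x_t$, we obtain
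$$\mathbb E\big[\nu_t(f)/\nu_{t+1}(f)\mid\text{past}\big]\le1-\omega_tI_t(f).$$
So $\nu_{t+1}(f)^{-1}\exp\big(\sum_{s\le t}\omega_sI_s(f)\big)$, stopped at the last label, is a nonnegative supermartingale starting at $|\mathcal H|$.

By Ville's inequality, with probability at least $1-\delta$ the sum in the exponent never exceeds $\log(|\mathcal H|/\delta)$. The final round adds at most $\omega_tL_t\le1$. On this event, $f\in V$.

Let $\tilde q=\Gamma^{-1}\sum_t\omega_tq_t$. Averaging the pair constraints for $f,h_x\in V$ and using the choice of $h_x$ gives
$$\tfrac12p_x(f,h_x)^2\le\tilde q(f,x)+\tilde q(h_x,x)\le2\tilde q(f,x).$$
Therefore $R_{\rm dir}(\hat f)\le2\sum_x\mu(x)\|f(x)\|\tilde q(f,x)\le\epsilon$.

*Part 2.* Each label contributes $1/L_t$ to a sum bounded by $\Gamma$. Hence $T\le\Gamma\max_tL_t$. By Lemma 2, it suffices to show that Haar measure is $\kappa$-diffuse for $\kappa=C(1+b/\sqrt\epsilon)$.

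Let $s=\|u-v\|\ge\sqrt\epsilon/2$, and let $m$ be the midpoint of a shortest arc from $u$ to $v$. Then
$$J(u,v)=r_{US}(u,w^*_{US}(m))+r_{US}(v,w^*_{US}(m)).$$
The definition of $J$ and Lemma 1 give
$$\mathbb EJ=2-\sqrt{4-s^2}\ge s^2/4,\qquad\mathbb EJ^2\le Cs^3(b+s),\qquad\|J-\mathbb EJ\|_{\psi_2}\le Cbs.\tag{4}$$
If $\mathbb P(B)\le1/\kappa$, then $\mathbb E[J\mathbf 1_B]\le(\mathbb EJ^2/\kappa)^{1/2}\le s^2/8$ for a suitable constant in $\kappa$. This proves diffuseness. ∎

**Proof of Theorem 2.** *Part 1.* Condition on a predictor with $R_{\rm dir}(\hat f)\le\epsilon$. Its regret has mean at most $\epsilon$ over $U$. By Lemma 1(a) and Cauchy–Schwarz, the centered regret has sub-Gaussian norm at most
$$Cb\sum_x\mu(x)\|f(x)\|\,\big\|\overline{f(x)}-\hat f(x)\big\|\le Cb\sqrt{2\epsilon}.$$
The regret thus exceeds $2\epsilon$ with probability at most $2e^{-\epsilon k/C}$.

*Part 2.* By (4), $\mathbb P(J<s^2/8)\le2e^{-\epsilon k/C}$ whenever $s^2\ge\epsilon/4$. Choose the constant in $\delta_S$ so that this is at most $\delta_S/4$. Under Haar measure conditioned on $\mathcal U$, we then have $J\ge s^2/8$ with probability at least $3/4$. This conditional law is $4$-diffuse. Lemma 2 gives $T\le2400\,\Gamma N$. ∎

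### A.4. Proofs of Lemma 3 and Theorem 3

**Proof of Lemma 3.** For $y\in\mathbb R^d$, define
$$F(y)=\frac1M\sum_jr_{U_jS}\big(y,w^*_{U_jS}(u)\big),\qquad F_0(y)=\mathbb EF(y)=\|y\|-u^\top y.$$
The function $F$ is nonnegative, convex and positively homogeneous, and $F-\varphi_K$ is linear. Put $\alpha=\eta/4$ and $\gamma=\alpha^2/672$. Write $\mathbb B(s)$ for the ball of radius $s$ around $u$.

*Step 1: uniform approximation at one scale.* Fix $s\in(0,4]$. Take a $\gamma s$-net of $\mathbb B(4s)$ with at most $(9/\gamma)^d$ points. Each nonzero $y\in\mathbb B(4s)$ satisfies $\|y\|\le17$ and $\|\bar y-u\|\le8s$.

Apply Lemma 1(c) at scale $8s$ and take a union bound. We obtain $|F-F_0|\le\gamma s^2$ on the net, except on an event $\mathcal B_s$ with
$$\mathbb P(\mathcal B_s)\le2(9/\gamma)^d\exp\big(-\gamma^2Ms/(Cb)\big).\tag{5}$$

Work outside $\mathcal B_s$. The gradient of $F_0$ is $\bar y-u$, so on $\mathbb B(4s)$ the function $F_0$ is $8s$-Lipschitz and at most $32s^2$. The convex hull of the net contains $\mathbb B(3s)$. Hence $0\le F\le33s^2$ on that ball, and by convexity $F$ is $33s$-Lipschitz on $\mathbb B(2s)$. It follows that
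$$|F-F_0|\le42\gamma s^2\quad\text{on }\mathbb B(s).$$

*Step 2: from function values to decisions.* Let $v$ be a unit vector with $s/2<\|u-v\|\le s$, and let $w$ be optimal for $v$ in $K$. Put $y=\alpha u+(1-\alpha)v$. Since $r_K(v,w)=0$ and $r_K(y,w)\ge0$,
$$\alpha\,r_K(u,w)\ge\alpha F(u)+(1-\alpha)F(v)-F(y)\ge1-\|y\|-84\gamma s^2.$$
We have $\|y\|^2=1-\alpha(1-\alpha)\|u-v\|^2$ and $84\gamma s^2\le\alpha^2\|u-v\|^2/2$. Therefore
$$r_K(u,w)\ge(1-2\alpha)\frac{\|u-v\|^2}2\ge\frac{\|u-v\|^2}{2(1+\eta)}.$$

*Step 3: combining scales.* Use the scales $s_i=2^i\sqrt\epsilon\le4$ for $i\ge1$. They cover all distances in $(\sqrt\epsilon,2]$. For a sufficiently large constant in $M$, (5) gives $\mathbb P(\mathcal B_{s_i})\le8^{-i}$. The variable
$$\Xi=\frac\epsilon2+\frac12\sum_is_i^2\,\mathbf 1_{\mathcal B_{s_i}}$$
satisfies the required inequality, and $\mathbb E\Xi\le\frac\epsilon2+\frac\epsilon2\sum_{i\ge1}2^{-i}=\epsilon$. ∎

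**Proof of Theorem 3.** Draw independent Haar matrices $U_1,\dots,U_M$. Run $A$ for each of them on fresh labels, obtaining policies $\pi_1,\dots,\pi_M$. This uses $M\,\mathbb ET_A$ labels in expectation.

For each $x$, the point $\tilde w(x)=\frac1M\sum_j\pi_j(x)$ lies in $K$. Intersect $K$ with the line through $\tilde w(x)$ parallel to $e_1$. Choose an endpoint $w(x)$ of this segment at random, with conditional mean $\tilde w(x)$. Since $w(x)$ is a boundary point of $K$, it is optimal for some unit cost vector. Return a measurable choice of such a vector as $\hat f(x)$.

Apply Lemma 3 with $u=\overline{f(x)}$. Since $r_K$ is affine in the decision and $\varphi_K=\frac1M\sum_j\varphi_{U_jS}$,
$$\tfrac12\mathbb E\|u-\hat f(x)\|^2\le\frac{1+\eta}M\sum_j\mathbb E\,r_{U_jS}(u,\pi_j(x))+\epsilon.$$
Multiply by $\mu(x)\|f(x)\|$ and sum over $x$. ∎

### A.5. Proof of Theorem 4

In this proof, constants inside $O(\cdot)$ and $\Omega(\cdot)$ may depend on $S$ and $Q$.

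*Step 1: the nearest wall.* Consider the distinct hyperplanes $(w-w')^\perp$, where $w\ne w'$ are vertices of $S$. Let $(\xi,\zeta)$ be a uniform orthonormal pair. Let $t<t'$ be the distances from $\xi$ to the nearest and second nearest hyperplanes, with $t'=\infty$ if there is only one. Let $a$ be the unit normal of the nearest hyperplane, signed so that $a^\top\xi=t$. Two distinct hyperplanes meet in codimension two, so
$$\mathbb P(t'\le\theta)=O(\theta^2).$$

The hyperplane $a^\perp$ cuts the open ball of radius $t'$ around $\xi$ into two pieces. On each piece, the optimal vertex is unique and constant. Call it $w_0$ on the side of $\xi$ and $w_1$ on the other side.

Both vertices are optimal on the common boundary, so $w_1=w_0+\ell a$ for some $\ell\ge0$. On that boundary, all differences of optimal vertices are parallel to $a$. Thus either $\ell=0$, or $[w_0,w_1]$ is an edge and $\ell\in[\ell_-,\ell_+]$. Moreover,
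$$r_S(y,w_0)=\ell\,(-a^\top y)_+\quad\text{whenever }\|y-\xi\|<t'.\tag{6}$$

Write $a^\top\zeta=\sqrt{1-t^2}\,\zeta_1$. The variable $\zeta_1$ is independent of $\xi$ and has the law of a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. We claim that
$$\mathbb E[\ell\,\mathbf 1\{t\le\tau\}]\le Cd\tau\qquad(0<\tau\le1/2).\tag{7}$$

By symmetry and the Paley–Zygmund inequality, $\zeta_1\le-1/(2\sqrt d)$ with probability at least $3/32$. On this event, if $t\le\tau$, the vector $y=\xi+5\tau\sqrt d\,\zeta$ satisfies $a^\top y\le-\tau$. Hence $r_S(y,w_0)\ge y^\top(w_0-w_1)\ge\ell\tau$. Fact 1 gives $\mathbb Er_S(y,w_0)=\sqrt{1+25\tau^2d}-1\le13\tau^2d$, which proves (7).

*Step 2: the upper bound.* Put $b_+=\ell_+/\sqrt d$, and consider $G$ from Lemma 1 with $s\le1/4$. We can write $U^\top u=\xi$ and $U^\top v=(\xi+\zeta\tan\phi)\cos\phi$, where $\sin\phi\le s$ and $\tan\phi\le2s$.

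We always have $G\le s\Delta$. If $t'>2s$, then (6) gives $G\le\ell s|\zeta_1|\,\mathbf 1\{t\le2s|\zeta_1|\}$. By convexity of the exponential, independence and (7),
$$\mathbb Ee^{G/(4b_+s)}-1\le\mathbb E\Big[\frac\ell{\ell_+}e^{\sqrt d|\zeta_1|/4}\,\mathbf 1\{t\le2s|\zeta_1|\}\Big]+O(s^2)\le\frac{Cs}{b_+}$$
for all $s$ below some $s_0>0$ depending on $S$. This is (2) with $b_+$ in place of $b$. So Lemma 1(c) holds with $b_+$ at these scales.

Now take $M=\lceil C\eta^{-5}db_+/\sqrt\epsilon\rceil$ in the proof of Lemma 3. For scales with $8s_i\le s_0$, the improved inequality gives $\mathbb P(\mathcal B_{s_i})\le8^{-i}$. For the remaining scales, (5) gives $\mathbb P(\mathcal B_{s_i})\le e^{-\Omega(\epsilon^{-1/2})}$. This is at most $(\sqrt\epsilon/4)^3\le8^{-i}$ for small $\epsilon$.

Lemma 3 and Theorem 3 therefore hold with this $M$. Since $db_+=\ell_+\sqrt d$, the upper bound follows.

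*Step 3: the hard instance.* Set
$$\theta^2=33Q\epsilon,\qquad\Lambda=C_1Q,\qquad\iota=\Lambda^{-2}d^{-1/2},$$
where $C_1$ is a large absolute constant. Let $u=e_d$, and index the hypotheses by $z\in\{\pm(d-1)^{-1/2}\}^{d-1}\times\{0\}$.

There is one experiment $x_0$ with $\mu(x_0)=1$. There is also an auxiliary experiment $x_v$ for each $v$ in a finite $\iota$-net of the unit ball of $u^\perp$. The means are
$$h_z(x_0)=\frac{u+\theta z}{\sqrt{1+\theta^2}},\qquad h_z(x_v)=(v^\top z)\,u.$$
The noise is $N(0,\sigma^2I)$, for any fixed $\sigma\ge1$.

*Step 4: region-blind designs need many labels.* We use Assouad's argument. By Proposition 1, it suffices to consider directional designs. Assume $\theta^2\le1/(d-1)$.

At any experiment, the divergences caused by flipping each of the $d-1$ coordinates of $z$ sum to at most $2/((d-1)\sigma^2)$. Suppose $\mathbb E_zT\le\sigma^2(d-1)^2/4$ for all $z$. By the chain rule, the Kullback–Leibler divergence between the runs under neighboring hypotheses is at most $1/2$ on average. By Pinsker's inequality, their total variation distance is at most $1/2$ on average.

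Let $\beta$ be the fraction of the first $d-1$ coordinates at which $\hat f(x_0)$ and $z$ have different signs. Then $\mathbb E_z\beta\ge1/4$ for some $z$. Also $R_{\rm dir}(\hat f)\ge\theta^2\beta/4$. For this $z$, the expected risk is at least $\theta^2/16>Q\epsilon$. Thus
$$N_\circ(Q\epsilon)\ge\sigma^2(d-1)^2/4.\tag{8}$$
Moreover, $\beta\ge1/8$ with probability at least $1/7$, and then the risk exceeds $Q\epsilon$. So the same label bound applies to designs that succeed with probability $9/10$.

*Step 5: an informed design needs few labels.* Apply Step 1 with $\xi=U^\top u$ and $\zeta=U^\top z$. The informed design knows $t,a,\ell,w_0,w_1$. Put $\tau_0=\Lambda\theta/\sqrt d$.

- If $\ell=0$ or $t>\tau_0$, it returns $Uw_0$ without collecting labels.
- Otherwise, it picks $v$ within $\iota$ of the projection of $Ua$ onto $u^\perp$, and collects $n=\lceil\sigma^2/\iota^2\rceil$ labels at $x_v$. The mean $\hat y$ of their last coordinates estimates $a^\top\zeta$ with conditional expected absolute error at most $2\iota$. It returns $Uw_1$ if $t+\theta\hat y<0$, and $Uw_0$ otherwise.

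Take $\epsilon$ small enough that $\theta,\tau_0\le1/2$. We split the expected regret into three contributions.

1. On $\{t'\le\theta\}$, either decision has regret at most $3\theta\Delta$. This contributes $O(\theta^3)$.
2. If $t'>\theta$ and labels are collected, the regret is at most $\ell\theta|\hat y-a^\top\zeta|$. By (7), this contributes at most $Cd\tau_0\theta\iota=C\theta^2/\Lambda$.
3. If $t'>\theta$ and no labels are collected, (6) bounds the regret by $\ell\theta|\zeta_1|\,\mathbf 1\{\tau_0<t\le\theta|\zeta_1|\}$. By (7), this contributes at most
$$C\theta^2\,\mathbb E\big[d\zeta_1^2\,\mathbf 1\{\sqrt d|\zeta_1|>\Lambda\}\big]\le C\theta^2/\Lambda.$$

The total is at most $\epsilon$ when $C_1$ is large and $\epsilon$ is small. By (7), labels are collected with probability at most $Cd\tau_0/\ell_-$. Hence
$$N_S(\epsilon)\le C\sigma^2\Lambda^5d^{3/2}\theta/\ell_-.$$
Comparing this with (8) proves the lower bound. ∎

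### A.6. Other Proofs

**Proof of Corollary 1.** Turn the given design into an informed design by feeding it the labels $U^\top c$ and multiplying its decisions by $U$. By isotropy, its prior-averaged regret and label count remain $R$ and $N$. Apply Theorem 3 and integrate over the prior.

Now draw another Haar matrix $O$, run the resulting directional design on the labels $Oc$, and return $O^\top\hat f$. The rotated environment follows the prior and is independent of $O$. The regret for $S'$ equals the regret of $\hat f$ for $OS'$ in the rotated environment. Fact 1 completes the proof. ∎

**Proof of Proposition 2.** The construction in Theorem 3 multiplies a fixed budget by $M$, so both upper bounds persist.

For the lower bound, take $m$ copies of the instance in Section A.5, each with its own parameter $z$. Give each copy of $x_0$ mass $1/m$, and multiply the labels of copy $j$ by a known orthogonal matrix $O_j$. Step 4 now applies to $m(d-1)$ coordinates, so the bound (8) is multiplied by $m$.

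Run the design of Step 5 on each copy, with $C_1$ increased so that its expected regret is at most $\epsilon/2$. Let $p>0$ be the probability that a copy requires labels. If the $O_j$ are independent Haar matrices, Chebyshev's inequality shows that more than $2pm$ copies require labels with probability at most $1/(pm)$. Fix matrices $O_j$ for which this bound holds over $U$.

When more than $2pm$ copies require labels, collect none and use the default vertex $w_0$ in each copy. This adds at most $\theta\Delta/(pm)$ to the expected regret, which is below $\epsilon/2$ for large $m$. The design never uses more than $2pmn$ labels, so the ratio in Theorem 4 is preserved up to a constant. ∎
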